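\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\nr}[1]{\|#1\|}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The dynamic momentum power iteration attains the\\
asymptotic Chebyshev rate for symmetric matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Austin, Pollock and Zhu introduced a power iteration whose momentum parameter is
computed from the Rayleigh quotient and the last two residuals. Their convergence
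theorem gives no rate. We prove rates for their algorithm, without modifying it, in
exact arithmetic. We assume a real symmetric matrix with $r=|\lambda_2/\lambda_1|<1$
and an initial vector that is not orthogonal to the dominant eigenvector. Unless the
iteration terminates with an exact eigenvector, the momentum parameter converges and
the error is $\bigo(\rho^k)$, where $\rho=r/(1+\sqrt{1-r^2})$ and the constant depends
on the matrix and the initial vector. This is the order of Chebyshev iteration on
$[-|\lambda_2|,|\lambda_2|]$, obtained without knowledge of $\lambda_2$. For
semidefinite matrices we also prove bounds with absolute constants that hold from the
first step: an iteration count of order $(1-r)^{-1/2}$ times a logarithm, and a
gap-free eigenvalue error of order $k^{-2}$ times a squared logarithm. An example shows
that these two bounds cannot hold uniformly over indefinite matrices.
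\end{abstract}

\section{Introduction}\label{sec:intro}

The power iteration approximates a dominant eigenvector with very little storage and one
matrix-vector product per step, but it is slow when the ratio
$r=|\lambda_2/\lambda_1|$ of the two largest eigenvalue magnitudes is near one.
Chebyshev acceleration and the Lanczos method \cite{saad} reduce the dependence of the
iteration count on the gap from $(1-r)^{-1}$ to $(1-r)^{-1/2}$. The former needs
spectral bounds, and there is a long tradition of estimating these during the iteration
\cite{HY81,man78}.

A closely related approach adds a heavy ball term \cite{polyak} to the power iteration:
\begin{align}\label{eqn:mom}
u_{k+1}=Ax_k-\beta_kh_k^{-1}x_{k-1},\qquad h_{k+1}=\nr{u_{k+1}},\qquad
x_{k+1}=h_{k+1}^{-1}u_{k+1}.
\end{align}
This was analyzed in \cite{DSHMRX} for a constant parameter. The best constant is
$\lambda_2^2/4$, and its asymptotic convergence factor is
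\begin{align}\label{eqn:rho}
\rho(r)=\frac{r}{1+\sqrt{1-r^2}}.
\end{align}
In \cite{RJRH}, the unknown $\lambda_2$ is estimated in a deflation stage, whose
guarantee requires information on the spectral gaps. The recent analysis \cite{AEM} of
inexact products treats a fixed parameter and offers an adaptive rule as a heuristic.

Austin, Pollock and Zhu \cite{APZ} proposed to invert \eqref{eqn:rho} at the observed
ratio of residuals, and so to update $\beta_k$ at every step with no additional
products. Their main theorem \cite[theorem 3.1]{APZ} states that this dynamic method
converges for symmetric $A$. The rate is discussed heuristically, and in their
experiments it often matches or exceeds that of the best constant parameter.

To our knowledge no rate has been proved since. The comparison with restarted Lanczos in
\cite{BMP} takes the rate \eqref{eqn:rho} for the dynamic method from \cite{APZ}, and
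shows that the inverse of the scalar map \eqref{eqn:rho} is a contraction near one. The
extensions to nonsymmetric problems in \cite{CMP1,CMP2} are supported by contraction
lemmas of the same kind. For an analogous form of Nesterov's method, \cite{HPXZ} obtains
the accelerated limit when the residual ratio is replaced by the exact spectral radius
of the iteration matrix. The obstacle to analyzing the observed ratio is that, at the
optimal parameter, all subdominant modes decay at the same rate and oscillate at
different frequencies. There is then no evident reason for the ratio to settle.

In this paper we analyze the algorithm of \cite{APZ} as it stands. Let $A$ be symmetric
with $r<1$, let $\nu_k$ be the Rayleigh quotient of $x_k$, let $\theta_k$ be the angle
between $x_k$ and the dominant eigenspace, and suppose $\theta_0<\pi/2$. We obtain the
following results.
\begin{itemize}
\item Unless the iteration terminates, $\beta_k\to\lambda_J^2/4$ for some $J\ge2$, and
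$\tan\theta_k=\bigo(\rho(r)^k)$ with a constant depending on $A$ and $x_0$
(theorem \ref{thm:asym}).
\item If $A$ is semidefinite, then for absolute constants $c,C>0$ and all $k\ge1$,
\[
1-\frac{\nu_k}{\lambda_1}\le
\min\Big\{4k\sec\theta_0\,e^{-ck\sqrt{1-r^2}},\
C\,\frac{\log^2(2k\sec\theta_0)}{k^2}\Big\}.
\]
For indefinite $A$ the same holds with constants that depend only on the relative
distance from $-\lambda_1$ to the spectrum (theorem \ref{thm:global}). This dependence
cannot be removed (proposition \ref{prop:indef}).
\end{itemize}
The proofs use two Lyapunov functions, both built on exact identities satisfied by the
parameter update.

The paper is organized as follows. Subsections \ref{subsec:prelim}-\ref{subsec:algs}
give the assumptions and algorithms. Section \ref{sec:back} contains energy estimates
for a variable parameter. Section \ref{sec:dymo} analyzes the dynamic rule and proves
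the two theorems. Section \ref{sec:comp} gives a comparison with static momentum and the
indefinite example, and section \ref{sec:inverse} treats inverse iteration.

\subsection{Preliminaries}\label{subsec:prelim}

We use the Euclidean inner product $(\cdot,\cdot)$ and norm $\nr{\cdot}$, and work in
exact arithmetic.

\begin{assumption}\label{assume}
The matrix $A\in\R^{n\times n}$ is symmetric, with orthonormal eigenvectors $\phi_j$ and
eigenvalues $|\lambda_1|>|\lambda_2|\ge\dots\ge|\lambda_n|$. The initial unit vector
satisfies $(x_0,\phi_1)\ne0$.
\end{assumption}

Set $\omega=\sqrt{1-r^2}$, and let $\delta\in(0,1]$ be any number such that
\begin{align}\label{eqn:delta}
\lambda_j/\lambda_1\ge-1+\delta,\qquad j=1,\dots,n.
\end{align}
We may always take $\delta=1-r$. For semidefinite $A$ we may take $\delta=1$.

\subsection{Reference algorithms}\label{subsec:algs}

The static method \cite[algorithm 1.2]{APZ} is \eqref{eqn:mom} with $\beta_0=0$ and
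$\beta_k=\lambda_2^2/4$ for $k\ge1$. The dynamic method \cite[algorithm 3.1]{APZ}, run
until the residual vanishes, is the following.

\begin{algorithm}[Dynamic momentum]\label{alg:dymo}\leavevmode
\begin{algorithmic}
\For{$k\ge0$}
\State Set $\nu_k=(Ax_k,x_k)$ and $d_k=\nr{Ax_k-\nu_kx_k}$, and stop if $d_k=0$
\State If $k\ge2$, set $\rho_{k-1}=\min\{d_k/d_{k-1},1\}$
\State Set $r_k=0$ if $k\le1$, \ $r_k=\rho_1$ if $k=2$, \ and
$r_k=2\rho_{k-1}/(1+\rho_{k-1}^2)$ if $k\ge3$
\State Set $\beta_k=\nu_k^2r_k^2/4$ and compute $x_{k+1}$ by \eqref{eqn:mom}
\Comment{$u_1=Ax_0$}
\EndFor
\end{algorithmic}
\end{algorithm}

We call $k$ \emph{admissible} if $d_0,\dots,d_k>0$, so that step $k$ is carried out.
Dividing $A$ by $\lambda_1$ changes the $x_k$ only by signs and divides $\beta_k$ by
$\lambda_1^2$. Except in the statements of the theorems and corollaries, we therefore
take $\lambda_1=1$ and $(x_0,\phi_1)>0$.

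\section{Background: momentum with a variable parameter}\label{sec:back}

In this section assumption \ref{assume} is in force, and the only properties of the
parameter that we use are $\beta_0=0$ and $0\le\beta_k\le\nu_k^2/4$.

\subsection{Iteration \eqref{eqn:mom} as a damped recurrence}

We have $h_1\cdots h_kx_k=p_k(A)x_0$, where $p_0=1$, $p_1(\lambda)=\lambda$ and
$p_{k+1}=\lambda p_k-\beta_kp_{k-1}$. Put $\sigma_k=1-4\beta_k\in[0,1]$ and
$a_k=2p_k(1)/p_{k-1}(1)-1$. Then
\begin{align}\label{eqn:a}
a_1=1,\qquad a_{k+1}=1-\frac{4\beta_k}{1+a_k}=\frac{a_k+\sigma_k}{1+a_k}.
\end{align}
By induction $p_k(1)>0$ and
\begin{align}\label{eqn:abasic}
1/k\le a_k\le1,\qquad 1/a_{k+1}\le1+1/a_k,\qquad a_k\le2a_{k+1}.
\end{align}
In particular $(x_k,\phi_1)>0$. Hence \eqref{eqn:mom} never breaks down, and $d_k=0$
only if $x_k=\phi_1$.

Let $q_k=p_k/p_k(1)$ and $e_k=x_k/(x_k,\phi_1)=q_k(A)e_0$, so that
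$\nr{e_k}=\sec\theta_k$ and $\nr{e_k-\phi_1}=\tan\theta_k$. Define
\[
m_k=\frac{1-a_{k+1}}{1+a_{k+1}},\qquad
\mu_k=\frac{1-a_{k+1}}{1+a_k}=\frac{4\beta_k}{(1+a_k)^2}.
\]
If $B$ commutes with $A$, then $f_k=Be_k$ satisfies $f_1=Af_0$ and
\begin{align}\label{eqn:rec}
(1+a_{k+1})f_{k+1}+(1-a_{k+1})f_{k-1}=2Af_k,
\quad\text{that is,}\quad f_{k+1}=Af_k+m_k(Af_k-f_{k-1}).
\end{align}
Thus $a_k$ acts as a damping coefficient. For the optimal static parameter, the positive
fixed point of \eqref{eqn:a} is $\omega$.

We record three elementary relations:
\begin{gather}
\nr{e_k}/\nr{e_{k-1}}=2h_k/(1+a_k),\label{eqn:ratio}\\
\max\{\omega^2\sin^2\theta_k,\ \delta(1-\nu_k)\}\le1-\nr{Ax_k}^2\le1-\nu_k^2\le\sigma_k,
\label{eqn:ray}\\
\cos\theta_k\,\nr{(I-A)x_k}\le d_k\le\nr{(I-A)x_k}.\label{eqn:res}
\end{gather}
The first follows from the definitions and the second from expansion in eigenvectors.
For the third, use $\nr{(I-A)x_k}^2=d_k^2+(1-\nu_k)^2$ together with
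$1-\nu_k\le\sin\theta_k\nr{(I-A)x_k}$, which holds since $(I-A)x_k\perp\phi_1$.

\subsection{Energy estimates}

The usual energy for a recurrence such as \eqref{eqn:rec} is the quadratic form
\begin{align*}
\cE(v,w)&=\nr v^2-2(Av,w)+\nr w^2\\
&=\tfrac12\big((I-A)(v+w),v+w\big)+\tfrac12\big((I+A)(v-w),v-w\big).
\end{align*}
It is nonnegative, so $\sqrt{\cE}$ is a seminorm on pairs. The two expressions give
\begin{gather}
(\nr v-\nr w)^2\le\cE(v,w)\le(\nr v+\nr w)^2,\qquad
\cE(v,w)\ge\tfrac\delta2\nr{v-w}^2,\label{eqn:E1}\\
\cE(v,w)\ge\omega\,\big|\nr v^2-\nr w^2\big|\qquad\text{if }v,w\perp\phi_1,\label{eqn:E2}
\end{gather}
where \eqref{eqn:E2} is the arithmetic-geometric mean inequality in each eigenmode.

Let $\Omega=(I-A^2)^{1/2}$, with pseudoinverse $\Omega^+$. For $f=Be$ as above, write
\[
E_k[f]=\cE(f_k,f_{k-1}),\quad X_k[f]=\nr{\Omega f_k}^2,\quad
V_k[f]=\nr{Af_k-f_{k-1}}^2,\quad\psi_k[f]=\nr{f_k}^2-\nr{f_{k-1}}^2.
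\]
With $v=Af_k-f_{k-1}$ we have $f_{k-1}=Af_k-v$ and $f_{k+1}=Af_k+m_kv$. Expanding the
squares shows that for every such $f$ and $k\ge1$,
\begin{gather}
E_1=X_0,\qquad E_k=X_k+V_k,\qquad E_{k+1}=X_k+m_k^2V_k=m_k^2E_k+(1-m_k^2)X_k,
\label{eqn:energy}\\
\psi_{k+1}=m_k\psi_k+(1+m_k)(m_kV_k-X_k).\label{eqn:virial}
\end{gather}
In particular $X_k\le E_k\le X_0$. For $B=\Omega^+$ this says that $\theta_k\le\theta_0$.

Unless another sequence is specified, we now take $f=e$. Define
\[
Q_k=\nr{e_k}^2+\nr{e_{k-1}}^2,\qquad\eta_k=\sqrt{E_k/Q_k},\qquad
\gamma_k=(Ax_k,x_{k-1}),\qquad S_k=\sum_{j=1}^ka_j.
\]
The number $\eta_k$ will measure the errors caused by the changing normalization and
Rayleigh quotient. The first lemma compares it with the damping.

\begin{lemma}\label{lem:eta}
The sequence $\gamma_k$ is positive and nondecreasing. For $k\ge1$ we have
$\gamma_k/2\le h_k\le1/\gamma_k$ and
\begin{align}\label{eqn:eta}
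1-\gamma_k\le\eta_k^2\le\min\{1,8a_k^2\},\qquad\omega\sin\theta_{k-1}\le4a_k,\qquad
\delta(1-\nu_k)\le2(1-\gamma_k).
\end{align}
\end{lemma}

\begin{proof}
We have $0<\gamma_1=h_1\le1$. Suppose $0<\gamma_k\le2h_k$, and write $h=h_{k+1}$ and
$b=\beta_k/h_k$, so that $Ax_k=hx_{k+1}+bx_{k-1}$. Then
\[
h^2-b^2=\nr{Ax_k}^2-2b\gamma_k\ge\nr{Ax_k}^2-4\beta_k\ge0.
\]
Hence $h\ge b$, and both $\gamma_k$ and $\gamma_{k+1}$ are at most
$\nr{Ax_k}\le h+b\le2h$. Pairing $Ax_k$ with $hx_{k+1}-bx_{k-1}$ gives
$h\gamma_{k+1}-b\gamma_k=h^2-b^2$, or
\[
h(\gamma_{k+1}-\gamma_k)=(h-b)(h+b-\gamma_k)\ge0.
\]
Also $h\gamma_{k+1}\le h\gamma_{k+1}+b\gamma_k=\nr{Ax_k}^2\le1$. The claims on
$\gamma_k$ and $h_k$ follow by induction. Since
$E_k=Q_k-2\gamma_k\nr{e_k}\nr{e_{k-1}}$, we obtain $1-\gamma_k\le\eta_k^2\le1$.

Next let $\widetilde Q_k=\nr{e_k}^2+\nr{e_{k-1}}^2/(1+a_k)^2\le Q_k$. We show by
induction that $E_k\le8a_k^2\widetilde Q_k$. This holds for $k=1$ because
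$E_1\le\nr{e_0}^2$. By \eqref{eqn:ratio}, the inequality $h\ge b$ means
$\nr{e_{k+1}}\ge m_k\nr{e_{k-1}}$. By \eqref{eqn:a},
$1/(1+a_{k+1})\ge m_k(1+a_k)$. Together these give
$\widetilde Q_{k+1}\ge m_k^2(1+a_k)^2\widetilde Q_k$. Moreover, by \eqref{eqn:ray},
\[
(1-m_k^2)X_k\le\frac{4a_{k+1}}{(1+a_{k+1})^2}\,\sigma_k\nr{e_k}^2
\le4a_{k+1}\sigma_k\widetilde Q_{k+1}.
\]
Put $\alpha=a_k/(1+a_k)$, so that $0\le\sigma_k\le2(a_{k+1}-\alpha)$. Then
\eqref{eqn:energy} yields
\[
E_{k+1}/\widetilde Q_{k+1}\le8\alpha^2+8a_{k+1}(a_{k+1}-\alpha)\le8a_{k+1}^2.
\]

Finally, for $j=k-1$ and $j=k$ we have
$1-\nr{Ax_j}^2\le1-\gamma_k^2\le2(1-\gamma_k)\le16a_k^2$. The last two inequalities in
\eqref{eqn:eta} now follow from \eqref{eqn:ray}.
\end{proof}

\begin{lemma}\label{lem:sum}
For admissible $k\ge1$,
\[
\sum_{j=1}^k\eta_j\le4+44\sqrt{S_k\log(E_1/E_k)}.
\]
\end{lemma}

Thus $\eta_j$ can be comparable to $a_j$ for many steps only if the energy falls
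correspondingly.

\begin{proof}
For $j\le k$ we have $E_j\ge X_j>0$. Put $t_j=\sqrt{V_j/E_j}\in[0,1]$ and
$Y_j=\psi_j/\sqrt{E_jQ_j}$. By \eqref{eqn:E1}, $|Y_j|\le\sqrt2$. Since
$E_{j+1}/E_j=1-(1-m_j^2)t_j^2$ and $a_{j+1}\le1-m_j^2\le4a_{j+1}$, we have
\begin{align}\label{eqn:diss}
\sum_{j=1}^{k-1}a_{j+1}t_j^2\le\log(E_1/E_k).
\end{align}

From $\nr{e_{j-1}}-\nr{e_j}\le\nr{e_{j-1}}-\nr{Ae_j}\le\sqrt{V_j}$ we get
$-\psi_j\le\sqrt{2V_jQ_j}$. As $1-m_j\le2a_{j+1}$, identity \eqref{eqn:virial} gives
$\psi_{j+1}\le\psi_j-E_j+3V_j+3a_{j+1}\sqrt{V_jQ_j}$. Dividing by $\sqrt{E_jQ_j}$,
\[
\zeta_jY_{j+1}\le Y_j-\eta_j+3(\eta_j+a_{j+1})t_j,\qquad
\zeta_j=\Big(\frac{E_{j+1}Q_{j+1}}{E_jQ_j}\Big)^{1/2}.
\]
Now $|\sqrt{Q_{j+1}}-\sqrt{Q_j}|\le\nr{e_{j+1}-e_{j-1}}\le2\sqrt{V_j}$, and so
$|\zeta_j-1|\le(4a_{j+1}+2\eta_j)t_j$. Since $\eta_j\le3a_j\le6a_{j+1}$, we conclude that
\[
\eta_j\le Y_j-Y_{j+1}+44\,a_{j+1}t_j .
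\]
Sum over $j<k$, apply the Cauchy--Schwarz inequality with \eqref{eqn:diss}, and add
$\eta_k\le1$.
\end{proof}

\section{Dynamic momentum method}\label{sec:dymo}

We now use the particular update in algorithm \ref{alg:dymo}, still under assumption
\ref{assume}. For admissible $k\ge3$ define
\begin{gather*}
s_k=\frac{1-\rho_{k-1}^2}{1+\rho_{k-1}^2}\in[0,1),\qquad
z_k=\max\Big\{1,\frac{d_k}{d_{k-1}}\Big\},\\
g_k=\frac{(1+a_k)^2}{(1+s_k)^2},\qquad\bar a_k=\frac{a_k+s_k^2}{1+a_k},\qquad
K_k=1+\frac{(a_k-s_k)^2}{a_k(1+s_k)^2}.
\end{gather*}
Here $s_k=\sqrt{1-r_k^2}$ is the algorithm's estimate of $\omega$, and $s_k=0$ whenever
$z_k>1$. The number $\bar a_k$ is the value that $a_{k+1}$ would take if $\nu_k$ were
equal to one.

\begin{lemma}\label{lem:ident}
For admissible $k\ge3$,
\begin{gather}
\sigma_k=s_k^2+(1-\nu_k^2)(1-s_k^2),\qquad a_{k+1}=\bar a_k+(1-\nu_k^2)(1-\bar a_k),
\label{eqn:id1}\\
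\nu_k^2d_k^2=\mu_kg_kz_k^2d_{k-1}^2,\qquad\bar a_kg_k=K_ka_k,\label{eqn:id2}\\
s_k^2(g_k-1)+\bar a_k^2g_k-a_k^2=-\frac{2s_k(a_k-s_k)^2}{(1+s_k)^2}.\label{eqn:id3}
\end{gather}
\end{lemma}

The mismatch $a_k-s_k$ enters $K_k$ and \eqref{eqn:id3} only through its square. This is
what allows us to control the iteration however much the residual ratio oscillates.

\begin{proof}
We have $4\beta_k=\nu_k^2(1-s_k^2)$ and $d_k^2/d_{k-1}^2=z_k^2(1-s_k)/(1+s_k)$. With
\eqref{eqn:a}, these give the first three identities. After multiplication by $(1+s)^2$,
with subscripts dropped, the other two reduce to
\begin{gather*}
(a+s^2)(1+a)=a(1+s)^2+(a-s)^2,\\
s^2(a-s)(2+a+s)-s(a-s)(2a+as+s^2)=-2s(a-s)^2.\qedhere
\end{gather*}
\end{proof}

\subsection{Stability theory}

Too much momentum corresponds to $a_k\ll\omega$. The next lemma rules this out at every
step.

\begin{lemma}\label{lem:lower}
For every admissible $N$ we have $a_{N+1}\ge\omega/104$.
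\end{lemma}

\begin{proof}
Suppose $a_{N+1}\le\omega/8$, and let $j\le N$ be the last index with $a_j>\omega/8$.
By \eqref{eqn:abasic}, $j\ge7$. For $j\le k\le N$ we have $a_{k+1}\le\omega/8$, and hence
$\sin\theta_k\le1/2$ by \eqref{eqn:eta}.

In this proof $E_k,X_k,V_k,\psi_k$ refer to $f=\Omega^+(I-A)e$. Then
$X_k=\nr{(I-A)e_k}^2=\kappa_kd_k^2$, where $1\le\kappa_k\le\sec^4\theta_k$ by
\eqref{eqn:res}. Since $(1-x)^{-2}-1\le28x/9$ on $[0,1/4]$,
\begin{align}\label{eqn:kappa}
\kappa_k<2,\qquad(\kappa_k-1)^2\le\tfrac52\sin^2\theta_k,\qquad j\le k\le N.
\end{align}
Define
\[
D_k=(1-m_k)d_k^2,\qquad P_k=\frac{E_{k+1}}{D_k},\qquad R_k=\frac{\psi_{k+1}}{E_{k+1}},
\qquad W_k=P_k^2+2R_kP_k.
\]
By \eqref{eqn:E2}, $|R_k|\le1/\omega$. Since $E_{k+1}\ge X_k\ge d_k^2$, we have
$P_k\ge1/(2a_{k+1})$. It suffices to bound $P_N$.

\emph{One step.} Let $j\le k\le N$, and write $a'=a_{k+1}$ and
$\vartheta=m_kD_{k-1}/D_k$. By \eqref{eqn:id2},
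\[
\vartheta=\frac{\mu_ka_kd_{k-1}^2}{a'd_k^2}=\frac{\nu_k^2\bar a_k}{a'K_kz_k^2}
\le\frac{\bar a_k}{a'} .
\]
With \eqref{eqn:id1} and \eqref{eqn:ray}, this implies
\begin{align}\label{eqn:vartheta}
1\ge1-\vartheta\ge\frac{\omega^2\sin^2\theta_k}{2a'}.
\end{align}
Put $P^-=\vartheta P_{k-1}=m_kE_k/D_k$ and $y_k=a'(P_k+P^-)/2$. Identity
\eqref{eqn:energy} gives both $P_k=m_kP^-+(1+m_k)\kappa_k$ and
$P_k-P^-=(1-m_k)(X_k-m_kV_k)/D_k$. Using $a'=(1-m_k)/(1+m_k)$ and \eqref{eqn:virial},
these become
\begin{align}\label{eqn:PR}
P_k-P^-=2(\kappa_k-y_k),\qquad R_kP_k-R_{k-1}P^-=-(P_k-P^-)/a'.
\end{align}
Therefore
\[
W_k=\vartheta^2P_{k-1}^2+2\vartheta R_{k-1}P_{k-1}+\frac{4(\kappa_k-y_k)(y_k-1)}{a'}
\le\vartheta W_{k-1}+\frac{(\kappa_k-1)^2}{a'}.
\]
By \eqref{eqn:kappa} and \eqref{eqn:vartheta}, the last term is at most
$5(1-\vartheta)/\omega^2$. Hence
\begin{align}\label{eqn:W}
W_k\le\max\{W_{k-1},5/\omega^2\}.
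\end{align}

\emph{A starting index.} If $y_k>4$, then \eqref{eqn:PR} gives
$P^--P_k\ge y_k\ge a'P_k$, and so
\[
R_k-R_{k-1}=\frac{P^--P_k}{P_k}\Big(\frac1{a'}+R_{k-1}\Big)\ge1-\frac{a'}\omega\ge\frac78 .
\]
This can happen for at most $16/(7\omega)$ consecutive indices. If it happens for all
$k\in[j,N]$, then \eqref{eqn:abasic} gives $1/a_{N+1}\le(8+16/7)/\omega$ and we are done.

Otherwise let $i\in[j,N]$ be the first index with $y_i\le4$. Then
$1/a_{i+1}\le(8+16/7+1)/\omega\le12/\omega$, and
$P_i=y_i/a_{i+1}+\kappa_i-y_i\le50/\omega$. Thus $W_i\le2600/\omega^2$, and by
\eqref{eqn:W},
\[
P_N^2-2P_N/\omega\le W_N\le2600/\omega^2 .
\]
It follows that $1/(2a_{N+1})\le P_N\le52/\omega$.
\end{proof}

With too little momentum, the residual would decay much more slowly than the damping
suggests. To exclude this we use a second Lyapunov function. From here until the end of
the proof of theorem \ref{thm:global}, the letters $c$ and $C$ and the constants in
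$\bigo(\cdot)$ depend only on $\delta$, and may change from line to line.

Let $\ell_k=d_k\nr{e_k}$, which is the minimum of $\nr{(A-\nu I)e_k}$ over $\nu\in\R$.
Define
\begin{gather*}
T_k[f]=\cE\big((1+a_k)f_k,f_{k-1}\big),\qquad H_k[f]=T_k[f]+a_k^2\nr{f_{k-1}}^2,\\
H_k=H_k[(A-\nu_{k-1}I)e],\qquad\Psi_k=\frac{H_k^2}{a_k\ell_{k-1}^2}\ge a_k^3\ell_{k-1}^2 .
\end{gather*}
Let $k_0$ be the first index $k\ge3$ with $1-\gamma_k\le\delta/4$, and let $k_0=\infty$
if there is none.

\begin{lemma}\label{lem:lyap}
For admissible $k\ge k_0$,
\begin{align}
a_{k+1}\ell_k^2&=e^{\bigo(\eta_k)}\mu_kK_kz_k^2\,a_k\ell_{k-1}^2,\label{eqn:M}\\
H_{k+1}&\le e^{C\eta_k}\mu_kz_kH_k.\label{eqn:H}
\end{align}
Moreover, with $\pi_k=\prod_{j=k_0+1}^k\mu_j>0$,
\begin{align}\label{eqn:decay}
a_{k+1}^3\ell_k^2\le Ck_0\sec^2\theta_0\;\pi_k\exp\Big(C\sum_{j=1}^k\eta_j\Big).
\end{align}
\end{lemma}

Identity \eqref{eqn:DF} in the proof is a vector form of the Dombrowski--Fricke identity
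for three-term recurrences with variable coefficients \cite{DF}. That identity is
commonly used when the coefficients are monotone or of bounded variation. Here lemma
\ref{lem:ident} supplies the required sign.

\begin{proof}
We drop the subscript $k$ from $a,\bar a,s,z,g,\mu,\sigma,\nu,\eta$ and write
$a'=a_{k+1}$. We use $\eta\le\min\{1,3a\}$ throughout.

\emph{Size of the perturbations.} By lemma \ref{lem:eta}, $1-\gamma_k\le\delta/4$ and
$1-\nu\le\min\{1/2,2\eta^2/\delta\}$. In particular $\mu>0$. The same lemma and
\eqref{eqn:ratio} place $\nr{e_k}/\nr{e_{k-1}}$ in $[3/8,8/3]$, and by \eqref{eqn:E1}
this ratio is within $3\eta$ of one. Since $\bar a\ge a/2$, lemma \ref{lem:ident} gives
\begin{align}\label{eqn:pert}
\sigma=s^2+\bigo(\eta^2),\qquad a'=\bar a\,e^{\bigo(\eta)},\qquad
G:=\frac{\ell_k^2}{\mu\ell_{k-1}^2}=gz^2e^{\bigo(\eta)}.
\end{align}
Together with $\bar ag=K_ka$, this proves \eqref{eqn:M}.

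\emph{Change of shift.} Let $f=(A-\nu_{k-1}I)e$. Since $(f_{k-1},e_{k-1})=0$ and $A$ is
symmetric,
\[
(\nu_k-\nu_{k-1})\nr{e_k}^2=(f_k+f_{k-1},\,e_k-e_{k-1}).
\]
We have $a\nr{f_{k-1}}\le\sqrt{H_k}$. By \eqref{eqn:E1} we also have
$a\nr{f_k}\le2\sqrt{H_k}$ and $\nr{e_k-e_{k-1}}\le C\eta\nr{e_k}$. Hence
$|\nu_k-\nu_{k-1}|\le C\eta\sqrt{H_k}/(a\nr{e_k})$. On the other hand,
\[
\sqrt{H_k[e]}\le\sqrt{E_k}+a\nr{e_k}+a\nr{e_{k-1}}\le Ca\nr{e_k}.
\]
As $\sqrt{H_k[\,\cdot\,]}$ is a seminorm, it follows that
\begin{align}\label{eqn:shift}
H_k[(A-\nu_kI)e]\le(1+C\eta)H_k.
\end{align}

\emph{One step with a fixed shift.} For any solution $f$ of \eqref{eqn:rec},
\[
T_{k+1}[f]=\nr{\Omega f_k}^2+\nr{(1+a')f_{k+1}-Af_k}^2=\cE\big(f_k,(1-a')f_{k-1}\big).
\]
Using $1-a'=\mu(1+a)$ and $\mu(1+a)^2=1-\sigma$ to compare coefficients, we find
\begin{align}\label{eqn:DF}
T_{k+1}[f]=\mu T_k[f]+\sigma\big(\nr{f_k}^2-\mu\nr{f_{k-1}}^2\big).
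\end{align}
Equivalently,
$H_{k+1}[f]=\mu H_k[f]+(\sigma+a'^2)\nr{f_k}^2-\mu(\sigma+a^2)\nr{f_{k-1}}^2$.
Apply this to $f=(A-\nu_kI)e$, for which $\nr{f_k}=\ell_k$ and
$\nr{f_{k-1}}\ge\ell_{k-1}$. Define $\tau\ge0$ by $H_k=(\tau+a^2)\ell_{k-1}^2$. With
\eqref{eqn:shift} we obtain
\begin{align}\label{eqn:step}
\frac{H_{k+1}}{\mu\ell_{k-1}^2}\le(1+C\eta)(\tau+a^2)+\Theta,\qquad
\Theta=\sigma(G-1)+a'^2G-a^2 .
\end{align}
There are two cases.

\begin{enumerate}
\item[(i)] Suppose $z=1$. Then $g\in[1/4,4]$, $G=g+\bigo(\eta)$, $|G-1|\le C(a+s)$ and
$\bar a\le a+s$. By \eqref{eqn:pert} and \eqref{eqn:id3},
\[
\Theta\le-\tfrac12s(a-s)^2+C_1\eta(a^2+s^2)
\]
for some $C_1=C_1(\delta)\ge1$. If $s\ge48C_1a$, then
$\Theta\le-s^3/8+6C_1as^2\le0$. Otherwise $\Theta\le C\eta a^2$. Either way
\eqref{eqn:step} gives \eqref{eqn:H}.

\item[(ii)] Suppose $z>1$, so that $s=0$ and $\sigma=1-\nu^2$. Put
$\zeta=\ell_k/\ell_{k-1}=ze^{\bigo(\eta)}$. By \eqref{eqn:E1} and
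$\nr{(A-\nu_{k-1}I)e_k}\ge\ell_k$, we have $\sqrt\tau\ge(1+a)\zeta-1$. Thus
$G=(1+a)^2\zeta^2/\nu^2\le(1+\sqrt\tau)^2/\nu^2$, and
\[
\sigma(G-1)\le C\eta^2(\eta^2+\sqrt\tau+\tau)\le C\eta(\tau+a^2),\qquad
a'^2G=a^2\zeta^2e^{\bigo(\eta)}.
\]
The right side of \eqref{eqn:step} is therefore at most
$e^{C\eta}(\tau+a^2\max\{1,\zeta\}^2)$. If $\zeta\le1$, this gives \eqref{eqn:H}. If
$\zeta>1$, then $\tau\ge a^2\zeta^2\ge a^2\zeta$, so that
$\tau+a^2\zeta^2\le\zeta(\tau+a^2)$, and again \eqref{eqn:H} follows.
\end{enumerate}

\emph{Iterating the estimate.} Since $K_k\ge1$, \eqref{eqn:M} and \eqref{eqn:H} give
\begin{align}\label{eqn:Psi}
\Psi_{k+1}\le e^{C\eta_k}\mu_k\Psi_k .
\end{align}
It remains to bound $\Psi_{k_0+1}$. Take $k=k_0$ and
$\bar\ell=\max\{\ell_{k-1},\ell_k\}$, which is at most $\sec\theta_0$. Since
$\cE(x_k,x_{k-1})=2(1-\gamma_k)\le\delta/2$, \eqref{eqn:E1} gives $(x_k,x_{k-1})\ge1/2$.
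The identity
\[
(\nu_k-\nu_{k-1})(x_k,x_{k-1})=(Ax_{k-1}-\nu_{k-1}x_{k-1},x_k)-(Ax_k-\nu_kx_k,x_{k-1})
\]
then shows that $|\nu_k-\nu_{k-1}|\le2(d_{k-1}+d_k)$. Consequently, for both
$f=(A-\nu_{k-1}I)e$ and $f=(A-\nu_kI)e$, the vectors $f_{k-1}$ and $f_k$ have norm at
most $C\bar\ell$. By \eqref{eqn:rec}, so does $f_{k+1}$. Hence
$H_k,H_{k+1}\le C\bar\ell^2$, and by \eqref{eqn:abasic} at least one of
$\Psi_k,\Psi_{k+1}$ is at most $Ck\bar\ell^2$. In view of \eqref{eqn:Psi},
$\Psi_{k_0+1}\le Ck_0\sec^2\theta_0$ in both cases. Iterating \eqref{eqn:Psi} proves
\eqref{eqn:decay}.
\end{proof}

\subsection{Convergence theory}

We first combine the lemmas into a bound that holds at every step.

\begin{theorem}\label{thm:global}
Let assumption \ref{assume} and \eqref{eqn:delta} hold. There are constants $c,C>0$,
depending only on $\delta$, such that every iterate $x_k$, $k\ge1$, of algorithm
\ref{alg:dymo} satisfies
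\begin{align}\label{eqn:global}
1-\frac{\nu_k}{\lambda_1}\le
\min\Big\{4k\sec\theta_0\,e^{-c\omega k},\ C\,\frac{\log^2(2k\sec\theta_0)}{k^2}\Big\},
\qquad\omega=\sqrt{1-r^2}.
\end{align}
For $\eps\in(0,1)$, we have $\sin\theta_k\le\eps$ whenever
\begin{align}\label{eqn:count}
k\ge\frac C\omega\log\frac{2\sec\theta_0}{\omega\eps}.
\end{align}
If $A$ is semidefinite, the constants are absolute.
\end{theorem}

Apart from the constants and the factors $k$ and $\omega$ inside the logarithms, these
estimates have the form of the classical gap-dependent and gap-free bounds for the
Lanczos method \cite{saad,KW}.

\begin{proof}
If $d_k=0$ there is nothing to prove, so let $k$ be admissible. We claim that
\begin{align}\label{eqn:claim}
\ell_k^2\le Ck^4\sec^2\theta_0\,\exp\Big(-S_k+C\sum_{j=1}^k\eta_j\Big).
\end{align}
For $3\le j<k_0$ we have $\eta_j^2\ge1-\gamma_j>\delta/4$. Hence
$k_1=\min\{k,k_0\}$ satisfies $S_{k_1}\le k_1\le3+C\sum_{j\le k}\eta_j$. If $k<k_0$, then
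\eqref{eqn:claim} follows from $\ell_k\le\sec\theta_0$. If $k\ge k_0$, it follows from
\eqref{eqn:decay}, because $a_{k+1}\ge1/(2k)$ and $\mu_j\le(1+a_j)^{-2}\le e^{-a_j}$.

By lemma \ref{lem:sum} and Young's inequality, the exponent in \eqref{eqn:claim} is at
most $-S_k/2+C+C\log(E_1/E_k)$. Put $\Delta_k=1-\nu_k\in(0,2)$. By \eqref{eqn:res} and
\eqref{eqn:ray},
\[
\ell_k\ge\nr{(I-A)x_k}\ge\Delta_k,\qquad E_k\ge X_k\ge\delta\Delta_k,\qquad
E_1\le\sec^2\theta_0 .
\]
Taking logarithms in \eqref{eqn:claim}, we arrive at
\begin{align}\label{eqn:Sk}
S_k\le C\log\frac{4k\sec\theta_0}{\Delta_k}.
\end{align}

Lemma \ref{lem:lower} gives $S_k\ge\omega k/104$, which proves the first bound in
\eqref{eqn:global}. Lemma \ref{lem:eta} gives
$8a_j^2\ge1-\gamma_j\ge1-\gamma_k\ge\delta\Delta_k/2$ for $j\le k$, so that
$S_k\ge k\sqrt{\delta\Delta_k}/4$. Thus either $\Delta_k\le k^{-2}$, or
$k\sqrt{\Delta_k}\le C\log(4k^3\sec\theta_0)$ by \eqref{eqn:Sk}. This proves the second
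bound.

Finally $\Delta_k\ge(1-r)\sin^2\theta_k\ge\frac12\omega^2\sin^2\theta_k$. The first bound
therefore implies $\sin^2\theta_k\le C\omega^{-3}\sec\theta_0\,e^{-c\omega k/2}$, and
\eqref{eqn:count} follows.
\end{proof}

The second theorem identifies the asymptotic rate. It requires no definiteness.

\begin{theorem}\label{thm:asym}
Let assumption \ref{assume} hold. Either algorithm \ref{alg:dymo} stops at
$x_k=\pm\phi_1$, or there is an index $J\ge2$ with $\lambda_J\ne0$ such that, for
$b=|\lambda_J/\lambda_1|\le r$,
\begin{align}\label{eqn:asym}
\lim_{k\to\infty}\beta_k=\frac{\lambda_J^2}4,\qquad
\lim_{k\to\infty}\frac{d_{k+1}}{d_k}=\rho(b),\qquad
\sup_k\frac{\tan\theta_k}{\rho(b)^k}<\infty .
\end{align}
In particular $\tan\theta_k=\bigo(\rho(r)^k)$, with a constant depending on $A$ and $x_0$.
\end{theorem}

Since $\rho$ is increasing, either the parameter converges to the optimal static value
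$\lambda_2^2/4$, or the convergence factor is strictly smaller than $\rho(r)$. The proof
passes to limiting trajectories, as in LaSalle's invariance principle.

\begin{proof}
Suppose that every $k$ is admissible, and take $\delta=1-r$. By theorem
\ref{thm:global}, $\tan\theta_k$ tends to zero geometrically. Since
$\eta_k^2\le E_k=\cE(e_k-\phi_1,e_{k-1}-\phi_1)\le(\tan\theta_k+\tan\theta_{k-1})^2$, we
have $\sum_k\eta_k<\infty$ and $k_0<\infty$.

\emph{The mismatch tends to zero.} Let $M_k=a_{k+1}\ell_k^2/\pi_k$. This sequence is
bounded, by \eqref{eqn:decay} and lemma \ref{lem:lower}. By \eqref{eqn:M},
$\log(M_k/M_{k-1})$ is the sum of the nonnegative term $\log(K_kz_k^2)$ and an absolutely
summable term. Hence
\begin{align}\label{eqn:Mlim}
M_k\to M\in(0,\infty),\qquad K_k\to1,\qquad z_k\to1 .
\end{align}
As $K_k-1\ge(a_k-s_k)^2/4$, we get $a_k-s_k\to0$. Then $\sigma_k-a_k^2\to0$ by
\eqref{eqn:id1}, and $a_{k+1}-a_k=(\sigma_k-a_k^2)/(1+a_k)\to0$.

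\emph{The parameter converges.} Let $\cL$ be the set of distinct nonzero values of
$|\lambda_j|$, $j\ge2$. We have $q_k(-\lambda)=(-1)^kq_k(\lambda)$. Also $q_k(0)=0$ for
$k\ge1$, because $\beta_1=0$. So there are constants $c_\lambda\ge0$ with
$\nr{(I-A)e_k}^2=\sum_{\lambda\in\cL}c_\lambda^2q_k(\lambda)^2$ for all $k\ge1$. Put
$\xi_k(\lambda)=c_\lambda q_k(\lambda)/\sqrt{\pi_k}$. By \eqref{eqn:rec},
\eqref{eqn:res} and \eqref{eqn:Mlim},
\begin{align}\label{eqn:xi}
\sqrt{\beta_{k+1}}\,\xi_{k+1}(\lambda)+\sqrt{\beta_k}\,\xi_{k-1}(\lambda)
=\lambda\,\xi_k(\lambda)\quad(k>k_0),\qquad
a_{k+1}\sum_{\lambda\in\cL}\xi_k(\lambda)^2\to M .
\end{align}
In particular the $\xi_k(\lambda)$ are bounded.

Any sequence of indices $k\to\infty$ has a subsequence along which
$a_k\to\alpha\in[\omega/104,1]$ and $\xi_{k+j}(\lambda)\to Z_j(\lambda)$ for all
$j\in\mathbb Z$ and $\lambda\in\cL$. Along it, $a_{k+j}\to\alpha$ and
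$2\sqrt{\beta_{k+j}}\to b:=\sqrt{1-\alpha^2}$ for each $j$. Thus
\begin{align}\label{eqn:Z}
b\big(Z_{j+1}(\lambda)+Z_{j-1}(\lambda)\big)=2\lambda Z_j(\lambda),\qquad
\sum_{\lambda\in\cL}Z_j(\lambda)^2=M/\alpha>0,\qquad j\in\mathbb Z .
\end{align}
These equations exclude $b=0$. A solution of the recurrence that is bounded on
$\mathbb Z$ is zero if $\lambda>b$, and is constant if $\lambda=b$. If $\lambda<b$, it
has the form $B_\lambda\cos(j\varphi_\lambda+\chi_\lambda)$, with
$\varphi_\lambda=\arccos(\lambda/b)\in(0,\pi/2)$. By \eqref{eqn:Z}, the sum
\[
\sum_{\lambda<b}B_\lambda^2\cos(2j\varphi_\lambda+2\chi_\lambda)
\]
is independent of $j$. The frequencies $2\varphi_\lambda$ are distinct and lie in
$(0,\pi)$, so linear independence of exponentials forces every $B_\lambda$ to vanish.
Therefore $b\in\cL$, and $Z_j(b)$ is a nonzero constant.

It follows that $(a_k)$ has finitely many limit points. Since $a_{k+1}-a_k\to0$, it has
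just one, $\alpha$. Hence $\beta_k\to b^2/4$ with $b=|\lambda_J|\in\cL$, and
\[
\frac{d_k}{d_{k-1}}=z_k\sqrt{\frac{1-s_k}{1+s_k}}\to\sqrt{\frac{1-\alpha}{1+\alpha}}=\rho(b).
\]

\emph{The error bound.} Write $\rho=\rho(b)$. Every limiting sequence $Z_j(b)$ is a
nonzero constant, so $\xi_k(b)\ne0$ for large $k$ and $\xi_k(b)/\xi_{k-1}(b)\to1$. Since
$\sqrt{\mu_k}\to\rho$, the ratios $\varrho_k=q_k(b)/q_{k-1}(b)$ converge to $\rho$. In
particular $0<\varrho_k<b$ for large $k$. The relation $b(1+\rho^2)=2\rho$ gives
\[
\varrho_k(b-\varrho_k)=\rho^2(1-b\varrho_k)-(\varrho_k-\rho)^2\le\rho^2(1-b\varrho_k).
\]
Solving the recurrence \eqref{eqn:rec} for $m_k$ in this mode, we find for large $k$ that
\[
m_k=\frac{\varrho_k(b-\varrho_{k+1})}{1-b\varrho_k}
\le\rho^2\,\frac{b-\varrho_{k+1}}{b-\varrho_k}.
\]
The last factor telescopes, and so does $\mu_k/m_k=(1+a_{k+1})/(1+a_k)$. Hence
$\pi_k=\bigo(\rho^{2k})$, and $\ell_k^2=M_k\pi_k/a_{k+1}=\bigo(\rho^{2k})$. By
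\eqref{eqn:res}, $(1-r)\sin\theta_k\le\ell_k$, which completes the proof of
\eqref{eqn:asym}.
\end{proof}

\section{Comparison and sharpness}\label{sec:comp}

\subsection{Comparison with static momentum}

It is shown in \cite{APZ} that the augmented matrix of the static method is defective at
the optimal parameter, which costs a factor of $k$ in the error. Theorem \ref{thm:asym}
shows that the dynamic method avoids this factor, even when $\beta_k$ tends to that same
parameter.

\begin{cor}\label{cor:static}
Let assumption \ref{assume} hold, with $r>0$ and $(x_0,\phi_2)\ne0$. Let
$\theta_k^{\rm st}$ be the error angles of the static method of subsection
\ref{subsec:algs}, started from the same $x_0$. If algorithm \ref{alg:dymo} does not
stop, then $\tan\theta_k/\tan\theta_k^{\rm st}=\bigo(1/k)$.
\end{cor}

The initialization of the static method matters here. If its first step is halved, as in
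\cite{DSHMRX}, it generates Chebyshev polynomials of the first kind and has error of
order $\rho(r)^k$. Algorithm \ref{alg:dymo} attains that order without being given
$\lambda_2$.

\begin{proof}
For the static method $p_k(\lambda)=(r/2)^kU_k(\lambda/r)$, where $U_k$ is the Chebyshev
polynomial of the second kind. With $\rho=\rho(r)$, we have $|U_k(\pm1)|=k+1$ and
\[
U_k(1/r)=\frac{\rho^{-k-1}-\rho^{k+1}}{\rho^{-1}-\rho}\le\frac{\rho^{-k}}{1-\rho^2}.
\]
Hence $\tan\theta_k^{\rm st}\ge|(e_0,\phi_2)|(1-\rho^2)(k+1)\rho^k$. Now apply theorem
\ref{thm:asym}.
\end{proof}

\subsection{An indefinite example}

If the iterate has comparable components at eigenvalues near $\lambda_1$ and near
$-\lambda_1$, cancellation in the Rayleigh quotient keeps the momentum small. This can
delay acceleration for a long time.

\begin{prop}\label{prop:indef}
Let $A=\diag(1,-r)$ with $0<r<1$, and let $x_0=(1,1)^T/\sqrt2$. Then algorithm
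\ref{alg:dymo} has $\tan\theta_k\ge1/2$ for all $k\le3/(10(1-r))$.
\end{prop}

At these steps $1-\nu_k\ge1/5$. Letting $r\to1$ shows that neither bound in
\eqref{eqn:global}, nor the count \eqref{eqn:count}, holds with constants independent of
$\delta$.

\begin{proof}
Let $t_k=q_k(r)$, so that $\tan\theta_k=|t_k|$, $t_0=1$ and $t_1=r$. Suppose that
$t_k\in[1/2,1]$ and
\begin{align}\label{eqn:ind}
a_k\ge3/5,\qquad0\le t_{k-1}-t_k\le\tfrac53(1-r).
\end{align}
Then $\nu_k=(1-rt_k^2)/(1+t_k^2)\in[0,4/5]$, so $4\beta_k\le16/25$. By \eqref{eqn:a},
$a_{k+1}\ge3/5$ and $m_k\le1/4$. By \eqref{eqn:rec},
\[
t_k-t_{k+1}=m_k(t_{k-1}-t_k)+(1+m_k)(1-r)t_k\in\big[0,\tfrac53(1-r)\big].
\]
Thus \eqref{eqn:ind}, which holds at $k=1$, passes to $k+1$ as long as $t_k\ge1/2$. This
gives $t_k\ge1-\frac53k(1-r)\ge1/2$ in the stated range.
\end{proof}

\section{Dynamic momentum for inverse iteration}\label{sec:inverse}

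The shifted inverse iteration with dynamic momentum \cite[algorithm 5.2]{APZ} is
algorithm \ref{alg:dymo} applied to $(A-\varsigma I)^{-1}$, for a fixed real shift
$\varsigma$. The results above therefore bound its number of linear solves.

\begin{cor}
Let $A$ be symmetric, and let $0<D_1<D_2$ be the two smallest of the distances
$|\lambda_j-\varsigma|$, counted with multiplicity. Measure $\theta_k$ from the
eigenvector whose eigenvalue is nearest to $\varsigma$, and suppose $\theta_0<\pi/2$.
Then the inverse iteration with dynamic momentum either stops at that eigenvector or
satisfies $\tan\theta_k=\bigo(\rho(D_1/D_2)^k)$. If $\varsigma$ lies above or below the
whole spectrum, then \eqref{eqn:count} holds with $\omega^2=1-D_1^2/D_2^2$ and an
absolute constant.
\end{cor}

\begin{proof}
The matrix $(A-\varsigma I)^{-1}$ satisfies assumption \ref{assume} with $r=D_1/D_2$, and
in the second case it is definite. Apply theorems \ref{thm:asym} and \ref{thm:global}.
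\end{proof}

\section{Conclusion}

We have strengthened the convergence theorem of \cite{APZ} to a rate theorem for the same
algorithm. Under assumption \ref{assume}, a run that does not terminate has a convergent
momentum parameter and error $\bigo(\rho(r)^k)$. For semidefinite matrices, the
square-root dependence on the gap also holds globally, with absolute constants. For
indefinite matrices, an initial phase with length of order $(1-r)^{-1}$ can occur.

We have not optimized the constants in theorem \ref{thm:global}, and the constant in
theorem \ref{thm:asym} is not explicit. We have also not shown that
$|\lambda_J|=|\lambda_2|$ for almost every initial vector; the rate bound holds whichever
$J$ occurs. Nonsymmetric matrices, rounding errors and the higher order recurrences of
\cite{CMP1,CMP2} are not covered by this analysis.

\end{document}
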